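# Voltage drop and ionic condensation in a globally electroneutral electrolyte around a charged inclusion close to the membrane

Claude

*Autonomous unpublished manuscript*

## Abstract

The voltage in a cellular microdomain depends on where its fixed charges are located. We study the steady Poisson–Nernst–Planck equations for a symmetric electrolyte between a smooth, uniformly charged inclusion and a smooth, uncharged membrane, in any dimension $d\ge2$. Electroneutrality is imposed only globally. Tricot, Sokolov and Holcman solved this model in flat geometry and left open the case of non-concentric, nearly touching boundaries.

We prove that, for every position of the inclusion, the flat solution gives the maximal concentration up to a bounded shift of the surface charge $\sigma$. We then assume that the boundaries approach each other near one point only, to finite order, with a positive curvature difference $\sigma_c$. This includes two balls in any position. Under this assumption we determine the potential difference up to a bounded additive error and up to a bounded factor, uniformly in the fixed charge, the number of mobile ions and the gap $\delta$. For fixed charges and fixed $\sigma_c$, it grows like $\min(1,\sigma/\sigma_c)\ln(1/\delta)$, with a correction $-\ln\ln(1/\delta)$ at $\sigma=\sigma_c$. In this limit the ions in the gap compensate only the part $(\sigma-\sigma_c)_+$ of the surface charge.

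## 1 Introduction

Much of the negative charge in neuronal microdomains is carried by macromolecules that hardly move. Mobile ions balance this charge over the whole compartment, but not at each point. The resulting voltage is of particular interest when the fixed charges lie near the membrane, where voltage-gated channels are located.

Tricot, Sokolov and Holcman [1] modeled this situation by a charged ball at the center of a larger ball of electrolyte. In flat geometry they solved the steady Poisson–Nernst–Planck (PNP) equations with elliptic functions and tabulated the potential difference in several limits. They treated concentric disks with few or no mobile anions, and concentric balls numerically. They expected a logarithmic dependence on the charges in all three dimensions, and asked what happens when the boundaries are non-concentric and very close.

Boundary layers for Poisson–Boltzmann equations in a fixed domain have been studied extensively [2–6]. In particular, Lyu and Lin [6] proved expansions with curvature corrections for the charge-conserving equation in smooth domains with holes, under Robin conditions. Such results do not allow the boundaries to approach each other.

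Narrow gaps have been analyzed for the linear Neumann problem [7, 8]. For electrolytes they are usually treated as locally flat, by Derjaguin's approximation and its formal extensions [9]. A formal lubrication expansion shows that a varying cross-section breaks local electroneutrality at second order [10].

Here we obtain a voltage law that is uniform in the charges and in the gap, under a single-contact condition (S) stated below (Theorem 1). For fixed charges the locally flat approximation fails at leading order near contact. There is a threshold charge, set by the curvatures, below which the ions in the gap carry a vanishing charge per unit area (Theorem 3). The threshold resembles Manning condensation on a thin rod [11]. To our knowledge, neither the threshold at a contact point nor the uniform law has been obtained before.

The proofs use explicit barriers. The interior barrier is that of Keller and Osserman [12]. A relative height across the gap and quadratic transverse corrections are familiar tools for nearly touching inclusions [13, 14]. The main new step is a logarithmic gap coordinate that satisfies the Neumann conditions exactly and reduces the problem to a logistic equation.

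Section 2 contains the model and the results. Sections 3 and 4 treat large and bounded charges. Section 5 derives the uniform law, whose limit cases are collected in Table 1. The auxiliary lemmas are proved in the appendices.

## 2 Model of a charged inclusion in arbitrary position

### 2.1 The steady-state PNP equations

Let $\Omega$ and $\Omega_0$ be bounded domains in $\mathbb R^d$, $d\ge2$, with smooth connected boundaries $\Sigma$ and $\Sigma_0$. The two shapes are fixed. The inclusion is placed by any rigid motion such that $\overline{\Omega_0}\subset\Omega$. The electrolyte fills $\omega=\Omega\setminus\overline{\Omega_0}$, with outer normal $\nu$. The gap and the local width are
$$\delta=\operatorname{dist}(\Sigma_0,\Sigma)=|x_0-x_1|,\qquad g(x)=\operatorname{dist}(x,\Sigma_0)+\operatorname{dist}(x,\Sigma),$$
where $x_0\in\Sigma_0$ and $x_1\in\Sigma$ are closest points.

The surface $\Sigma_0$ carries $N>0$ uniformly distributed negative charges. There are $n^-\ge0$ mobile anions and $n^+=N+n^-$ mobile cations. All charges have magnitude $q$. We measure lengths in a unit $R$ and the potential $u$ in units of $k_BT/q$, and set
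$$\lambda=\frac{q^2}{\varepsilon\varepsilon_0k_BTR^{d-2}},\qquad \sigma=\frac{\lambda N}{|\Sigma_0|},\qquad n=\lambda n^-,\qquad m=1+n,\qquad \eta=m\delta .$$
With the boundary conditions of [1], the steady state solves
$$
\begin{gathered}
\Delta u=Ie^{u}-Je^{-u}\ \text{ in }\omega,\qquad \partial_\nu u=-\sigma\mathbf 1_{\Sigma_0}\ \text{ on }\partial\omega,\\
I\int_\omega e^u=n,\qquad J\int_\omega e^{-u}=n+\sigma|\Sigma_0|.
\end{gathered}\tag{1}
$$
We normalize $\max u=0$ and study the potential difference
$$V=\max u-\min u .$$
For concentric balls, $V$ is the quantity $u(1)-u(a)$ of [1].

The cation concentration $p=Je^{-u}$ has minimum $J$ and maximum $Je^V$. With $s=\sqrt{IJ}$, the function $w=\ln p$ solves
$$\Delta w=f(w):=e^w-s^2e^{-w},\qquad \partial_\nu w=\sigma\mathbf 1_{\Sigma_0}.\tag{2}$$

### 2.2 Main results

Let $H_0$ and $H$ be the sums of the principal curvatures of $\Sigma_0$ and $\Sigma$, counted positively for balls. Define
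$$\sigma_c=H_0(x_0)-H(x_1).$$
Given $\kappa>0$ and $0<\alpha\le\frac12$, the *single-contact condition* is
$$\sigma_c\ge\kappa,\qquad \kappa|x-x_0|\le\operatorname{dist}(x,\Sigma)^\alpha\quad\text{for all }x\in\Sigma_0.\tag{S}$$
When it holds we write $\theta=\sigma/\sigma_c$. The condition requires neither convexity nor symmetry. For balls of radii $a<1$ and $1$,
$$\sigma_c=(d-1)(1/a-1),\qquad \operatorname{dist}(x,\Sigma)\ge\tfrac14(1-a)|x-x_0|^2\quad(x\in\Sigma_0),$$
so (S) holds with the same constants in every position, including the concentric one.

**Constants.** The constants $c$, $C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on the two shapes. They may also depend on $\kappa,\alpha$ when (S) is assumed, and on $\sigma_1$ when $\sigma\le\sigma_1$ is assumed. They never depend on $N$, $n^-$ or the position of the inclusion.

Put $L=\ln(1+1/\eta)$ and
$$Y(\tau)=\int_0^\tau e^{(1-\theta)r}dr,\qquad E(\theta,\eta)=\int_0^1\Big(1+\frac r\eta\Big)^{-\theta}dr=\eta\,Y(L).\tag{3}$$

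**Theorem 1 (uniform voltage law).** *Assume (S). For all $N>0$ and $n^-\ge0$,*
$$e^V-1\ \asymp\ F:=\frac{\sigma}{\sqrt m}+\frac{\sigma^2}{m}+\Big(\frac1{E(\theta,\eta)}-1\Big).$$
*In particular, $V=\ln(1+F)+O(1)$ and $V\asymp\ln(1+F)$.*

Sharper formulas involve the flat problem solved in [1]. For $\sigma,\ell>0$, let $U=U_{\sigma,\ell}$ solve
$$U''=f(U)\ \text{ on }[0,\ell],\qquad U'(0)=-\sigma,\qquad U'(\ell)=0,\tag{4}$$
with the same $s$ as in (2). Set $P(\sigma,\ell)=e^{U(0)}$, and $P(\sigma,\ell)=s$ for $\sigma\le0$.

**Theorem 2 (flat law).** *Condition (S) is not assumed. There is a constant $C_0$ such that, for all charges and positions,*
$$P(\sigma-C_0,\delta)\le Je^V\le P(\sigma+C_0,\delta).$$
*Consequently $V=\ln\big(P(\sigma,\delta)/J\big)+O(1/\sigma)$ for $\sigma\ge2C_0$.*

**Theorem 3 (condensation in the gap).** *Assume (S) and fix $\sigma_1>0$.*

*(a) For $\sigma\le\sigma_1$ and all $x\in\overline\omega$, we have $u(x)=\ln E(\theta,mg(x))+O(1)$.*

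*(b) Uniformly for $\sigma\le\sigma_1$, as $mg(x)\to0$,*
$$g(x)\big(Je^{-u(x)}-Ie^{u(x)}\big)=(\sigma-\sigma_c)_++o(1).$$

*(c) Along any sequence of charges and positions with $\eta\to0$ and $\liminf\theta\ge1$,*
$$V=\ln\frac{P(\sigma_*,\delta)}{J}+o(1),\qquad \sigma_*=\frac{\sigma_c}{Y(L)}=\frac{\sigma-\sigma_c}{1-(1+1/\eta)^{1-\theta}},$$
*where $\sigma_*=\sigma_c/L$ at $\theta=1$. If $\sigma$ also stays bounded, then $V=\ln\big(\sigma_*/(J\delta)\big)+o(1)$.*

### 2.3 Comparison principle and bulk concentration

We repeatedly use the following form of the maximum principle.

**(MP)** *Suppose that a $C^2$ function $\phi$ has a local maximum relative to $\overline\omega$ at $x$, and that $\partial_\nu\phi(x)\le0$ if $x\in\partial\omega$. Then $\Delta\phi(x)\le0$.*

Indeed, $\nabla\phi(x)=0$. The Hessian is therefore nonpositive on a half-space of directions, and hence in all directions.

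For a strictly increasing nonlinearity, (MP) gives comparison of sub- and supersolutions on any relatively open subset of $\overline\omega$, provided they are ordered on its relative boundary. On all of $\overline\omega$, comparison also holds for $C^{1,1}$ functions, by testing with the positive part of the difference. We will use the inequalities
$$e^w-s\le f(w)\le\min\{e^w,\,2(e^w-s)\}\quad(e^w\ge s),\qquad f(w-y)\le e^{-y}f(w)\quad(y\ge0).\tag{5}$$

**Lemma 1** (Appendix 7.1). *Problem (1) has a unique normalized solution, and*
$$s\le J\le s+C,\qquad J\asymp n+\min(\sigma,1),\qquad 0\le s-n/|\omega|\le C\sqrt s .$$
*In particular, $1+s\asymp m$.*

### 2.4 Coordinates adapted to the gap

Consider the signed distances to $\Sigma_0$ and $\Sigma$, positive on the side of $\omega$. Fix $r_0\le1$ such that each is smooth within distance $4r_0$ of its surface. Compose them with a smooth, odd, nondecreasing function that is the identity on $[0,2r_0]$ and is constant beyond $3r_0$. Call the results $\rho_0$ and $\rho_1$, and fix $K\ge1$ with $|\Delta\rho_0|\le K$. Define
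$$
\begin{gathered}
h=\rho_0+\rho_1,\qquad \xi=\rho_0/h,\qquad \gamma=1+\nabla\rho_0\cdot\nabla\rho_1,\\
t=-\ln h+\gamma\xi(1-\xi),\qquad k=\tfrac12h(1-\xi)^2(1-\gamma\xi).
\end{gathered}
$$
On $\overline\omega$ we have $h\asymp g$, and $h=g\ge\delta$ wherever $h\le r_0$.

**Lemma 2** (Appendix 7.2). *(i) On $\{h\le r_0\}$, for each fixed polynomial $Q$,*
$$0\le\gamma\le Ch,\qquad h\Delta\xi=O(1),\qquad h\Delta\big(hQ(\xi)\big)=Q''(\xi)+O(h).$$

*(ii) On $\partial\omega$ we have exactly $\partial_\nu t=0$ and $\partial_\nu k=\mathbf 1_{\Sigma_0}$. On $\overline\omega$,*
$$
\begin{gathered}
t=-\ln h+O(\rho_0),\qquad k=O(h),\qquad h|\nabla t|^2\le C,\\
h\Delta k=1+O(h),\qquad h\Delta t=-\Delta h+O(\sqrt h).
\end{gathered}
$$

*(iii) Under (S), $\Delta h=\sigma_c+O(h^\alpha)$ on $\overline\omega$.*

Under (S), it follows that for every $C^2$ function $W$ and every $b\ge0$,
$$e^{-t}\Delta\big(W(t)+bk\big)=b-\sigma_cW'+D\,W''+O\big((b+|W'|)e^{-\alpha t}\big),\tag{6}$$
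where $D=e^{-t}|\nabla t|^2$ satisfies $0\le D\le C$. The term $-\sigma_cW'$ is responsible for the threshold.

## 3 Steady-state solution for a large charge

We prove Theorem 2 by bending the flat solution into the gap. Condition (S) is not used in this section.

**Lemma 3** (Appendix 7.3). *The solution of (4) satisfies $f(U)\ge0$ and $U'\le0$. Moreover:*

*(i) $P$ is nondecreasing in $\sigma$ and $s$, and nonincreasing in $\ell$. For $b\ge1$, replacing $(\sigma,s)$ by $(b\sigma,b^2s)$ multiplies $P$ by at most $b^2$.*

*(ii) $P-s\asymp\sigma\sqrt s+\sigma^2+\sigma/\ell$, and $\sigma/\ell\le P\le\sigma/\ell+\sigma^2+2s$.*

*(iii) $\sigma^2/2\le (P-s)^2/P\le(\sigma+1/\ell)^2/2$.*

*(iv) $c(r+1/\sigma)^{-2}\le e^{U(r)}\le C\big(s+\ell^{-2}+(r+1/\sigma)^{-2}\big)$ for $0\le r\le\ell$.*

### 3.1 Upper bound

Let $\ell=\min(\delta,r_0)$, $U=U_{\sigma+2K,\ell}$ and
$$\overline U(r)=U\Big(\frac{e^{Kr}-1}K\Big)+2Kr .$$
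Then $\overline U'(0)=-\sigma$, while $\overline U'=2K$ when the argument of $U$ reaches $\ell$. Thus $\overline U'$ has a first zero $r_*<\ell$. On $\{\rho_0<r_*\}$, (5) gives
$$\Delta\overline U(\rho_0)\le\overline U''-K\overline U'=e^{2K\rho_0}f(U)-2K^2\le f(\overline U).$$
Hence $\overline U(\min(\rho_0,r_*))$ is a $C^{1,1}$ supersolution of (2), constant near $\Sigma$. We obtain $p\le P(\sigma+2K,\ell)$.

If $\delta>r_0$, Lemma 3(iii) gives $P(\sigma+2K,r_0)\le P(\sigma+2K+1/r_0,\delta)$, because $(P-s)^2/P$ increases with $P\ge s$. The upper bound follows.

### 3.2 Lower bound near the inclusion

Fix $\ell_1\in(0,1]$. Choose $r_1\le\min(\ell_1,r_0,1/K)$ so small that $\gamma\le1$ on $\{h\le r_1\}$. On the collar $\{\rho_0\le r_1\}$, the function $\phi=(1-e^{-K\rho_0})/K$ satisfies $\rho_0/2\le\phi\le\rho_0$ and $\Delta\phi\le0$.

For $A\ge4K$, $\sigma\ge2A$ and $\ell\ge\ell_1$, put $U=U_{\sigma-A,\ell}$ and $\underline w=U(\phi)-A\phi$. Then
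$$\Delta\underline w\ge e^{-2K\rho_0}f(U)\ge e^{-A\phi}f(U)\ge f(\underline w).$$
On $\Sigma_0$ we have $\partial_\nu\underline w=\sigma$. Where the collar meets $\Sigma$, we have $\partial_\nu\rho_0=1-\gamma\ge0$, so $\partial_\nu\underline w\le0$. On $\{\rho_0=r_1\}$, Lemmas 3(iv) and 1 give
$$e^{\underline w}\le C(\ell_1)(1+s)e^{-Ar_1/2}\le J$$
once $A=A(\ell_1)$ is large. Therefore $w\ge\underline w$ in the collar.

For any fixed $\delta_1\in(0,1]$, taking $\ell_1=\delta_1$ and $\ell=\delta$ yields $p(x_0)\ge P(\sigma-A,\delta)$ whenever $\delta\ge\delta_1$. Taking instead $\ell=\ell_1=1$, and using Lemmas 3(iv) and 1 again, we find for every position
$$p\ge c\big(1+s+(\rho_0+1/\sigma)^{-2}\big)\quad\text{on }\overline\omega,\qquad\text{if }\sigma\ge C.\tag{7}$$

### 3.3 Lower bound in a narrow gap

We work in $\{h\le h_1\}$, with $\delta\le\delta_1<h_1\le r_0$ and $\sigma$ large. The constants $B$, $A$ (large) and $h_1$, $\delta_1$ (small) are chosen in that order. Put
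$$\zeta=\xi+Bh\xi(1-\xi),\qquad \ell=\frac{\delta}{1+B\delta}.$$
For $Bh_1\le1$ we have $\xi\le\zeta\le1$. Lemma 2(i) gives
$$h\Delta\zeta=O(1)+B\big(-2+O(h)\big)\le0 .$$
Since $h\nabla\xi\cdot\nabla\rho_0=1-\gamma\xi$ and $\nabla h\cdot\nabla\rho_0=\gamma$, we also have
$$h\nabla\zeta\cdot\nabla\rho_0=(1+Bh-2B\rho_0)(1-\gamma\xi)+Bh\gamma\xi(1-\xi)\ge(1+B\delta)e^{-C_1\rho_0},$$
where $C_1$ depends on $B$ but not on $A$. Thus $\ell|\nabla\zeta|\ge(\delta/h)e^{-C_1\rho_0}$.

With $U=U_{\sigma-A,\ell}$, define
$$\underline w=U(\ell\zeta)-y,\qquad -y=3(t+\ln\delta)+A(k-\delta/2).$$
We have $h\Delta t\ge-C$ and $h\Delta k\ge\frac12$, so $\Delta y\le0$ for large $A$. Since $k\le(h-\rho_0)/2$,
$$e^{-y}\le\Big(\frac\delta h\Big)^3e^{A(h-\delta)/2}\,e^{(C-A/2)\rho_0}\le\Big(\frac\delta h\Big)^2e^{-2C_1\rho_0}\le1 .$$
Here we took $A\ge2C+4C_1$ and $h_1\le2/A$, and used $\ln(h/\delta)\ge(h-\delta)/h$. It follows that
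$$\Delta\underline w\ge\ell^2|\nabla\zeta|^2f(U)\ge e^{-y}f(U)\ge f(\underline w).$$

It remains to check the three parts of the boundary. On $\Sigma$ we have $\zeta=1$, so $\partial_\nu\underline w=0$. On $\Sigma_0$,
$$\partial_\nu\underline w=(\sigma-A)\,\ell\,(1/h+B)+A\le\sigma .$$
On $\{h=h_1\}$ we have $e^{-y}\le C\delta^3$ and $\zeta\ge\rho_0$, while $\delta/2\le\ell\le1$. Lemma 3(iv) and (7) give
$$e^{\underline w}\le C\delta\big(1+s+(\rho_0+1/\sigma)^{-2}\big)\le p$$
there, if $\delta_1$ is small.

Hence $w\ge\underline w$. At $x_0$ we have $\zeta=y=0$, so
$$p(x_0)\ge P(\sigma-A,\ell)\ge P(\sigma-A,\delta).$$

Together with Section 3.2, this proves the lower bound for $\sigma\ge C_0$, with $C_0$ large. For $\sigma\le C_0$ the bound reduces to $Je^V\ge s$. The last assertion of Theorem 2 follows from Lemma 3(i). ∎

## 4 Steady-state solution for a bounded charge

In this section we assume (S) and $\sigma\le\sigma_1$. By Lemma 1, $J\asymp n+\sigma\asymp n+\sigma m$.

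### 4.1 The region away from contact

Define
$$\Psi=k+\frac2{\sigma_c}\ln\big(1+e^t/m\big).$$
Then $\partial_\nu\Psi=\mathbf 1_{\Sigma_0}$, and (6) gives $e^{-t}\Delta\Psi=-1+O\big(\min(1,me^{-t})+e^{-\alpha t}\big)$. Hence, for some constant $T_0$,
$$\Delta\Psi<0\ \text{ if }t\ge T_0+\ln m,\qquad \Delta\Psi\le Cm,\qquad -C\le\Psi\le C(1+L).\tag{8}$$
Since $J\ge s$ and $J\ge c\sigma m$, inequality (5) shows that $\ln J+C'+\sigma\Psi$ is a supersolution of (2) for a large constant $C'$.

Set $\tau=t-T-\ln m$, where the constant $T\ge0$ is fixed below. Then
$$w=\ln J+O(1)\quad\text{on }\{\tau\le0\}.\tag{9}$$

### 4.2 Logistic profile in the gap

Let $\beta=1+n/m\in[1,2)$ and $z_0=\theta+n/m$. For $\tau\ge0$ define
$$z=\frac{z_0}{1+\beta Y(\tau)},\qquad \epsilon=\frac{Y'(\tau)}{1+\beta Y(\tau)},\qquad W(\tau)=t+\ln(\sigma_cz).$$
From $Y'=1+(1-\theta)Y$ we obtain
$$z=\theta-1+\beta\epsilon,\qquad \epsilon'=-z\epsilon,\qquad zY=1-\epsilon,\qquad W'=\theta-z,\qquad W''=\beta z\epsilon .\tag{10}$$
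Thus $z$ solves the logistic equation $z'=z(\theta-1-z)$. Both $z$ and $\epsilon$ are positive and decreasing, and $\epsilon(0)=1$. Moreover,
$$W(0)=T+\ln(\sigma m+\sigma_cn)=\ln J+O(1).$$

**Proposition 4.** *There are constants $T,\mu>0$ such that $|w-W(\tau)|\le C\epsilon(\tau)^\mu$ on $\{\tau\ge0\}$.*

*Proof.* Consider $w_\pm=W(\tau)\pm\phi(\tau)+\sigma k$ with $\phi\ge0$. These functions satisfy the boundary condition in (2) exactly. For large $T$ we have $0\le k\le Ce^{-t}$ on $\{\tau\ge0\}$. By (6) and (10),
$$
\begin{aligned}
e^{-t}\Delta w_\pm&=\sigma_c(z\mp\phi')\pm D\phi''+O\big(z\epsilon+(1+|\phi'|)e^{-\alpha t}\big),\\
e^{-t}e^{w_\pm}&=\sigma_cz\,e^{\pm\phi+\sigma k}.
\end{aligned}
$$
The implicit constant does not depend on $T$. Fix $T$ so large that the error term containing $|\phi'|$ is at most $\sigma_c|\phi'|/2$.

We have $se^{-t}\le Ce^{-\tau}$ and $e^\phi-1\ge1-e^{-\phi}$. Consequently there is a constant $C_2$ such that the inequalities
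$$\Delta w_+\le e^{w_+}-s,\qquad \Delta w_-\ge e^{w_-}\tag{11}$$
both follow from
$$\phi'-\tfrac12|\phi'|+z(1-e^{-\phi})\ge C_2\big((\phi'')_++z\epsilon+e^{-\alpha\tau}\big).\tag{12}$$

We take $\phi=\phi_1+\phi_2$, where
$$\phi_1=\Lambda\epsilon^\mu,\qquad \phi_2=-M(\epsilon+e^{-\alpha\tau}),\qquad M=2C_2/\alpha .$$
By (9), we can choose a constant $\Lambda\ge2M+1$ such that $w_-\le w\le w_+$ on $\{\tau=0\}$. Then choose a constant $\mu\in(0,1]$ with
$$\mu z_0\le\alpha,\qquad (3+6C_2)\mu\Lambda\le1 .$$

Since $\epsilon\ge e^{-z_0\tau}$, both $\epsilon$ and $e^{-\alpha\tau}$ are at most $\epsilon^\mu$. Hence $\epsilon^\mu\le\phi\le\Lambda\epsilon^\mu$, and
$$z(1-e^{-\phi})\ge\tfrac12z\epsilon^\mu .$$
Next,
$$|\phi_1'|=\mu\Lambda z\epsilon^\mu,\qquad 0\le\phi_1''=\mu\Lambda z\epsilon^\mu(\beta\epsilon+\mu z)\le3\mu\Lambda z\epsilon^\mu .$$
By the choice of $\mu$, these bounds give $z(1-e^{-\phi})\ge\frac32|\phi_1'|+C_2\phi_1''$.

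The derivative $\phi_2'=M(z\epsilon+\alpha e^{-\alpha\tau})$ is positive and decreasing. Thus $(\phi'')_+\le\phi_1''$ and $\frac12\phi_2'\ge C_2(z\epsilon+e^{-\alpha\tau})$. Since $\phi'-\frac12|\phi'|\ge\frac12\phi_2'-\frac32|\phi_1'|$, we obtain (12).

Finally, $e^w-s\le\Delta w\le e^w$ by (5). Comparison with (11) gives $w_-\le w\le w_+$. The proposition follows because $\sigma k\le Ce^{-\tau}\le C\epsilon^\mu$. ∎

### 4.3 Proof of Theorem 3

*(a)* Let $\Phi(\tau)=\tau-\ln(1+Y(\tau))$, so that $0\le\Phi'\le1$. Since $W(\tau)-W(0)=\tau-\ln(1+\beta Y)$, Proposition 4 and (9) give
$$-u=\Phi(\tau_+)+O(1),\qquad \tau_+=\ln\big(1+1/(mg)\big)+O(1).$$
It remains to note that, for every $b>0$,
$$-\ln E(\theta,b)=\Phi\big(\ln(1+1/b)\big)+O(1).$$
For $b\ge1$ both sides are bounded. For $b\le1$ this follows from (3) and $Y(\ln2)\ge c$.

*(b)* The function $y=z-(\theta-1)_+=\min(z,\beta\epsilon)$ satisfies $y'=-\beta z\epsilon\le-y^2$. Hence $0<y\le1/\tau$, and
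$$z=(\theta-1)_++O(1/\tau),\qquad z\epsilon\le C/\tau,\qquad \epsilon\le(1-\theta)_++1/\tau .\tag{13}$$
Since $z\epsilon^\mu\le C(z\epsilon)^\mu$, Proposition 4 gives, for $\tau\ge1$,
$$e^{-t}p=\sigma_cz+O(z\epsilon^\mu)=(\sigma-\sigma_c)_++O(\tau^{-\mu}).$$
As $mg\to0$, we have $\tau\to\infty$, $ge^t\to1$ and $gIe^u\le gs\to0$. This proves (b).

*(c)* By passing to subsequences, it suffices to treat two cases. If $\sigma\to\infty$, then $\sigma_*/\sigma\to1$, and the claim follows from Theorem 2 and Lemma 3(i).

Suppose that $\sigma$ is bounded. Lemma 2 gives $\max t=-\ln\delta+o(1)$, so $\bar\tau:=\max\tau=L+O(1)\to\infty$. By (13), $\epsilon(\bar\tau)\to0$. Also $E(\theta,\eta)\to0$, so $V\to\infty$ by (a).

The upper bound $W+C\epsilon^\mu$ for $w$ is convex in $\tau$, and it equals $\ln J+O(1)$ at $\tau=0$. In view of (9), its maximum on $[0,\bar\tau]$ is therefore eventually attained at $\bar\tau$. Proposition 4 and $zY=1-\epsilon$ now give
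$$Je^V=e^{W(\bar\tau)+o(1)}=(1+o(1))\frac{\sigma_c}{\delta\,Y(\bar\tau)}.$$
We may replace $\bar\tau$ by $L$, because
$$0<\frac{Y'(\tau)}{Y(\tau)}=\Big(\int_0^\tau e^{(\theta-1)r}dr\Big)^{-1}\le(1-\theta)_++\frac1\tau .$$
Thus $Je^V\sim\sigma_*/\delta$. Finally, $\sigma_*\delta\to0$ and $s\delta/\sigma_*\le CE(\theta,\eta)\to0$. Lemma 3(ii) gives $P(\sigma_*,\delta)\sim\sigma_*/\delta$. ∎

## 5 Expressions for the potential difference

We now prove Theorem 1. Write $E=E(\theta,\eta)$. For $0\le r\le1$ we have $rL\le\ln(1+r/\eta)\le L$. If $\theta\ge2$, we also have
$$\Big(1+\frac{\theta r}{2\eta}\Big)^2\le\Big(1+\frac r\eta\Big)^\theta\le e^{\theta r/\eta}.$$
We insert these bounds in (3) and use $1+x/2\le x/(1-e^{-x})\le1+x$ for $x>0$. This gives
$$\frac{\theta L}2\le\frac1E-1\le e^{\theta L}-1\quad(\theta>0),\qquad \frac{\theta}{2\eta}\le\frac1E-1\le\frac\theta\eta\quad(\theta\ge2).\tag{14}$$

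### 5.1 Case $\sigma\ge\sigma_1$

Choose a large constant $\sigma_1\ge\max(2C_0,1)$ such that $\sigma\ge\sigma_1$ implies $\theta\ge2$. Theorem 2 and Lemma 3(ii) give
$$Je^V-s\asymp\sigma\sqrt s+\sigma^2+\sigma/\delta .$$
Since $0\le J-s\le C$, the same estimate holds for $Je^V-J$ if $\sigma_1$ is large enough. Dividing by $J\asymp m\asymp1+s$, we find
$$e^V-1\asymp\frac\sigma{\sqrt m}+\frac{\sigma^2}m+\frac\sigma\eta\asymp F,$$
where the last step uses (14).

### 5.2 Case $\sigma\le\sigma_1$

Theorem 3(a) gives $e^V\asymp1/E$. If $1/E$ exceeds a sufficiently large constant, then $e^V-1\asymp1/E\asymp F$.

Otherwise $V$ is bounded. By (14), $\theta L$ is also bounded, and $F\asymp\sigma(m^{-1/2}+L)$. The following lemma then completes the proof of Theorem 1.

**Lemma 5** (Appendix 7.4). *Assume (S), $\sigma\le\sigma_1$ and $V\le V_1$. Then $V\asymp\sigma(m^{-1/2}+L)$, with constants that may depend on $V_1$.*

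### 5.3 Summary of the limit cases

Let $\bar n=n/|\omega|$. For $n\ge1$, Lemmas 1 and 3(i) allow us to replace both $J$ and $s$ by $\bar n$ in $\ln(P/J)$, with an error $O(n^{-1/2})$. The asymptotic formulas of Theorems 2 and 3(c) are therefore fully explicit when $n\to\infty$.

| Conditions | Potential difference $V$ |
|---|---|
| $\sigma\delta\to\infty$, $\sigma^2/m\to\infty$ | $\ln\dfrac{\sigma^2}{2J}+o(1)$ |
| $\sigma\to\infty$, $\delta\sqrt n\to\infty$ | $2\operatorname{arsinh}\dfrac{\sigma}{\sqrt{8\bar n}}+o(1)$ |
| $\sigma\to\infty$, $n^-=0$, any gap | $\ln\dfrac{\sigma^2}{2J\sin^2\vartheta}+O(1/\sigma)$, where $2\vartheta\tan\vartheta=\sigma\delta$, $0<\vartheta<\frac\pi2$ |
| (S), $\sigma(m^{-1/2}+L)\le1$ | $\asymp\sigma(m^{-1/2}+L)$ |
| (S), fixed $\sigma<\sigma_c$, $\eta\to0$ | $\dfrac\sigma{\sigma_c}\ln\dfrac1\eta+O(1)$ |
| (S), fixed $\sigma=\sigma_c$, $\eta\to0$ | $\ln\dfrac{\sigma_c}{J\delta}-\ln\ln\dfrac1\eta+o(1)$ |
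| (S), fixed $\sigma>\sigma_c$, $\eta\to0$ | $\ln\dfrac{\sigma-\sigma_c}{J\delta}+o(1)$ |

*Table 1. Limit cases in dimension $d\ge2$. In the last three rows both $\sigma$ and $\sigma_c$ are fixed, and the errors may depend on them.*

The first two rows follow from Theorem 2 and Lemma 3(iii). They extend the logarithmic law of [1] and the classical Grahame relation to shrinking gaps. The third row uses the flat solution for $s=0$, namely $e^{U(r)}=b/\cos^2\big(\sqrt{b/2}\,(\ell-r)\big)$ with $b=e^{U(\ell)}$. The remaining rows follow from Theorems 1 and 3.

## 6 Discussion and concluding remarks

Theorem 1 applies to disks and balls in every position. It proves the logarithmic dependence on the charges expected in [1], and answers the question raised there about very close boundaries.

The two large-charge terms have different origins. The term $\sigma^2/m$ comes from the layer of cations around the inclusion, while $\sigma/\eta$ comes from confinement in the gap.

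For fixed charges, a locally flat approximation predicts the concentration $\sigma/\delta$ in the gap. Theorem 3 shows that the prefactor is $\sigma-\sigma_c$ above the threshold, and that the power of $\delta$ changes below it. The electric flux of the uncompensated charge leaves the gap sideways. By Theorem 3(a), the large voltage is also present on the uncharged membrane, since $u(x_1)=-V+O(1)$.

For monovalent ions between three-dimensional balls of radii $R_0<R$, the threshold is
$$N_c=\frac{2R_0}{\ell_B}\Big(1-\frac{R_0}R\Big),$$
where $\ell_B\approx0.7$ nm is the Bjerrum length. For $R_0=250$ nm and $R=1\ \mu$m, this is about $540$ charges.

The condition $\eta\ll1$ requires a physical gap much smaller than $\lambda_D^2/R$, where $\lambda_D$ is the Debye length of the added salt. The transition is therefore relevant to compartments with few mobile anions. At physiological salt concentrations the applicable results are Theorems 1 and 2.

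Two quantities are not identified exactly here. One is the bounded term in $V$ below the threshold. The other is $J$ for bounded $n$, which we determine only up to a constant factor. We expect both to depend on the global shape of the domain.

## 7 Appendices

### 7.1 Existence and bulk estimates (Lemma 1)

Let $\psi$ solve $\Delta\psi=|\Sigma_0|/|\omega|$ and $\partial_\nu\psi=\mathbf 1_{\Sigma_0}$, with $\min\psi=0$. For a given $s\ge0$, define $w_*$ by $f(w_*)=\sigma|\Sigma_0|/|\omega|$. The two outer terms in
$$w_*+\sigma(\psi-\max\psi)\le w\le w_*+\sigma\psi\tag{15}$$
are an ordered sub- and supersolution of (2). Hence (2) has a smooth solution satisfying (15). It is unique by comparison, and it depends continuously on $s$ by uniqueness and elliptic estimates. If $s>0$, the constant $\ln s$ is a subsolution, so $p\ge s$.

On a ball $B(\bar x,r)\subset\omega$, the function
$$\overline w=\ln(s+4d/r^2)-2\ln\big(1-|x-\bar x|^2/r^2\big)$$
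blows up at the boundary and satisfies
$$\Delta\overline w\le\frac{4dr^2}{(r^2-|x-\bar x|^2)^2}\le e^{\overline w}-s\le f(\overline w).$$
Therefore $p\le s+4d\operatorname{dist}(\cdot,\partial\omega)^{-2}$.

The $r$-neighborhood of $\partial\omega$ in $\omega$ has volume at most $Cr$, and $|\omega|$ does not depend on the position. Thus $\omega$ contains a ball of fixed radius, which gives $\min p\le s+C$. For $n(s)=\int_\omega s^2/p$, the same volume bound gives
$$0\le s|\omega|-n(s)\le\int_\omega\min(s,p-s)\le C\sqrt s .$$
The continuous function $n(s)$ consequently takes every value in $[0,\infty)$. Setting $J=\min p$, $I=s^2/J$ and $u=\ln J-w$ then solves (1).

For uniqueness, note that solutions of (1) are critical points of
$$\frac12\int_\omega|\nabla u|^2+\sigma\int_{\Sigma_0}u+n\ln\int_\omega e^u+(n+\sigma|\Sigma_0|)\ln\int_\omega e^{-u},$$
which is strictly convex modulo constants.

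We have shown that $n/|\omega|\le J\le C(1+n)$. Also $J|\omega|\le n+\sigma|\Sigma_0|$. It remains to prove $J\ge c\min(\sigma,1)$.

Take a smooth function $b$ with compact support in $\Omega_0$ and integral $|\Omega|$, moving rigidly with the inclusion. Solve $\Delta\chi=1-b$ in $\Omega$, with $\partial_\nu\chi=0$ on $\Sigma$ and $\max\chi=0$. Since $\Omega$ is fixed, $\|\chi\|_{C^1}\le C$. For $j=c\min(\sigma,1)$ with $c$ small, $\ln j+j\chi$ is a subsolution of (2). Hence $J\ge je^{-C}$. ∎

### 7.2 Computations in the gap (Lemma 2)

*Boundary conditions.* On $\Sigma_0$ we have $\nu=-\nabla\rho_0$. Therefore $\xi=0$, $\partial_\nu\xi=-1/h$ and $\partial_\nu h=-\gamma$, so
$$\partial_\nu t=\frac\gamma h-\frac\gamma h=0,\qquad \partial_\nu k=-\frac\gamma2+\frac{2+\gamma}2=1 .$$
On $\Sigma$ we have $\xi=1$, $\partial_\nu\xi=1/h$ and $\partial_\nu h=-\gamma$. Thus $\partial_\nu t=\partial_\nu k=0$.

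*Interior estimates.* On $\{h\ge r_0\}$ all the functions are bounded in $C^2$, and the estimates in (ii) and (iii) are immediate. Let $x\in\overline\omega$ satisfy $h(x)\le r_0$.

Because $\Omega_0\subset\Omega$, the sum of the two signed distances is nonnegative on $\mathbb R^d$. On $B(x,r_0)$ this sum equals $h$ and has bounded Hessian. Taylor's formula, with a step of length $\sqrt{r_0h(x)}$ in the direction $-\nabla h(x)$, gives Glaeser's inequality $|\nabla h|^2\le Ch$. Since $|\nabla h|^2=2\gamma$ here,
$$0\le\gamma\le Ch,\qquad|\nabla\gamma|\le C\sqrt h,\qquad|\Delta\gamma|\le C .$$

Differentiating $h\xi=\rho_0$ gives
$$
\begin{gathered}
h^2|\nabla\xi|^2=1-2\gamma\xi(1-\xi),\qquad h\nabla\xi\cdot\nabla h=\gamma(1-2\xi),\\
h\Delta\xi=\Delta\rho_0-\xi\Delta h-2\nabla\xi\cdot\nabla h=O(1).
\end{gathered}
$$
For a fixed polynomial $Q$, the product rule now yields
$$h\Delta\big(hQ(\xi)\big)=Q''+O(h),\qquad h\Delta\big(\gamma hQ(\xi)\big)=O(h),\qquad h\Delta\big(\gamma Q(\xi)\big)=\frac\gamma hQ''+O(\sqrt h).$$
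The first two formulas give $h\Delta k=1+O(h)$. The third, with $Q=\xi(1-\xi)$, gives
$$h\Delta t=\Big(-\Delta h+\frac{2\gamma}h\Big)-\frac{2\gamma}h+O(\sqrt h).$$
Finally, $|\nabla t|\le|\nabla h|/h+C\le Ch^{-1/2}$ and $\gamma\xi\le C\rho_0$. This proves (i) and (ii).

For (iii), the point of $\Sigma_0$ closest to $x$ lies within distance $h(x)$ of $\Sigma$. By (S) and $\delta\le h(x)$, we have $|x-x_0|+|x-x_1|\le Ch^\alpha$. The claim follows from $\Delta\rho_0(x_0)=H_0(x_0)$, $\Delta\rho_1(x_1)=-H(x_1)$ and the Lipschitz continuity of $\Delta\rho_0$ and $\Delta\rho_1$. ∎

### 7.3 Direct integration in flat geometry (Lemma 3)

Existence, uniqueness and $e^U\ge s$ follow as in Appendix 7.1. Thus $U$ is convex and nonincreasing.

The monotonicity statements in (i) follow from comparison. For the dependence on $\ell$, extend $U$ by a constant to obtain a supersolution on a longer interval. The function $U(br)+2\ln b$ solves (4) with parameters $(b\sigma,\ell/b,b^2s)$. Together with monotonicity in $\ell$, this proves the rest of (i).

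Put $G(y)=(y-s)^2/y$ and $p_\ell=e^{U(\ell)}$. Integrating (4) gives
$$\tfrac12U'^2=G(e^U)-G(p_\ell),\qquad \sigma=\int_0^\ell f(U)\,dr .$$
Let $X=P-s$. By (5), the second identity implies
$$p_\ell-s\le\sigma/\ell\le\min(P,2X).$$
Hence $G(p_\ell)\le(\sigma/\ell)X/P$, and the first identity at $r=0$ gives
$$\frac{\sigma^2}2(X+s)\le X^2\le\frac{\sigma^2}2(X+s)+\frac\sigma\ell X .$$
This proves (iii). We also obtain
$$\max\Big(\frac{\sigma^2}2,\ \sigma\sqrt{s/2},\ \frac\sigma{2\ell}\Big)\le X\le\frac{\sigma^2}2+\sigma\sqrt{s/2}+\frac\sigma\ell,$$
and (ii) follows.

For (iv), note that $U'^2/2\le e^U-s\le U''$. Thus $|(e^{-U/2})'|\le1/\sqrt2$ and $e^{-U(0)/2}\le\sqrt2/\sigma$, which give the lower bound. The same inequalities imply $|U'(r)|\le(1/\sigma+r/2)^{-1}$. For $r\le\ell/2$, applying (ii) on $[r,\ell]$ gives
$$e^{U(r)}\le2|U'(r)|/\ell+U'(r)^2+2s .$$
This is the required upper bound for $r\le\ell/2$. Monotonicity of $U$ extends it to $r\ge\ell/2$. ∎

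### 7.4 Bounded voltages (Lemma 5)

Write $X=V/\sigma$.

*Lower bound.* The function $v=-u/\sigma$ takes values in $[0,X]$ and satisfies $\partial_\nu v=\mathbf 1_{\Sigma_0}$. The mean of $f(w)$ is $\sigma|\Sigma_0|/|\omega|$, and $f'(w)\le2p\le Cm$. Hence
$$\Delta v\le\Gamma:=C(1+mX),\qquad\text{with }C\ge1 .$$

First take $1/\ell=\Gamma+C'$, with $C'$ large, and $\phi=(\ell-\rho_0)^2/(2\ell)$ on $\{\rho_0\le\ell\}$. Then $\Delta\phi\ge1/\ell-K>\Gamma$. As in Section 3.2, $\partial_\nu\phi\le\mathbf 1_{\Sigma_0}$. By (MP), the maximum of $\phi-v$ is attained on $\{\rho_0=\ell\}$, where it is nonpositive. Thus $X\ge\ell/2$. This gives $X(1+mX)\ge c$, so $X\ge cm^{-1/2}$. In particular, $\Gamma\le CmX$.

Next take $\phi=k+t/(2\sigma_c)$. By (6), $\Delta\phi>\Gamma$ wherever $e^t>C\Gamma$. By (MP), $\phi-v$ attains its maximum at a point where $e^t\le C\Gamma$. Comparing with its value at $x_0$ gives $1/\delta\le C\Gamma e^{2\sigma_cX}$. Therefore $1/\eta\le CXe^{CX}$, and $L\le2CX$.

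*Upper bound when $s\ge1$.* Here $s\asymp m$. The function $\tilde v=\sigma^{-1}\ln(p/s)$ is nonnegative and satisfies
$$\Delta\tilde v=2s\sigma^{-1}\sinh(\sigma\tilde v)\ge2s\tilde v .$$
For any $C^2$ function $\phi$ with $\partial_\nu\phi=\mathbf 1_{\Sigma_0}$, applying (MP) to $\tilde v-\phi$ gives
$$X\le\max\tilde v\le\operatorname{osc}\phi+\frac{\max\Delta\phi}{2s}.$$
If $\eta\le1$, take $\phi=\Psi$. By (8), $X\le C(1+L)\le CL$.

If $\eta\ge1$, take $\phi=(\ell-\rho_0)_+^3/(3\ell^2)$ with $\ell=\min(\delta,m^{-1/2},r_0)$. Then
$$X\le C\Big(\ell+\frac1{m\ell}\Big)\le C\big(m^{-1/2}+1/\eta\big)\le C\big(m^{-1/2}+L\big).$$

*Upper bound when $s\le1$.* Here $m\le C$ and $L\ge c$. By (15), $X\le2\max\psi$, so it suffices to show that $\psi\le C(1+L)$.

By Lemma 2 and (8), there is a constant $T_1$ such that $\Delta k>\Delta\psi>\Delta\Psi$ outside $\omega'=\{x\in\overline\omega:t\le T_1\}$. By (MP), the minimum of $\psi-k$ and the maximum of $\psi-\Psi$ are attained in $\omega'$. Hence
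$$\min_{\omega'}\psi\le\operatorname{osc}k\le C,\qquad \max_{\overline\omega}\psi\le\max_{\omega'}\psi+C(1+L).\tag{16}$$

We connect these two bounds by Harnack's inequality [15, Theorems 8.17 and 8.18]. A nonnegative weak solution in $B_{4r}$ of a uniformly elliptic divergence-form equation, with bounded coefficients and bounded right-hand side $f_0$, satisfies
$$\sup_{B_r}\le C\big(\inf_{B_r}+r^2\|f_0\|_\infty\big).$$
Flattening and even reflection give the same estimate at a smooth boundary with zero Neumann data. We apply it to $\psi-k+\max k$, which is nonnegative, has zero Neumann data, and has Laplacian $O(1/h)$.

The chain of balls can be chosen uniformly in the position. Indeed, every sequence of positions satisfying (S) has a convergent subsequence. In the limit the two surfaces meet in at most one point. The limiting electrolyte domain is connected, because $\Omega$ is connected and $\Sigma_0$ remains connected after removal of a point.

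Since $h\ge c$ on $\omega'$, these sets stay away from the limiting contact point. One finite connected chain of interior balls and boundary half-balls, avoiding that point, therefore covers $\omega'$ for all late terms of the subsequence. The Harnack constants thus cannot tend to infinity along any sequence of positions, and
$$\max_{\omega'}\psi\le C\big(1+\min_{\omega'}\psi\big).$$
With (16), this gives $\psi\le C(1+L)$. ∎
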